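# A SHORT PROOF OF THE RADEMACHER BOUND FOR PREFERENCE-DRIVEN COUNTING PROCESS MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference-driven counting process models describe events through a mixture of gated choice rules. Their generalization theorem assumes bounded embeddings, averaged norm constraints and a Lipschitz choice map, and bounds the Rademacher complexity independently of the number of latent classes. The existing argument uses vector contraction, whose constant comes from the sharp Khintchine inequality. This paper gives a short, self-contained proof under the same assumptions, with a smaller bound. We move the constraints into a quadratic penalty, make one Gaussian comparison, and complete the square. The proof does not use sparsity. The theorem's maximal consideration-set size is taken over the whole parameter class, where it equals the number of alternatives. An example shows that the same formula can fail on a subclass with only small consideration sets.

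## 1 INTRODUCTION

Choice models of event data treat the time and place of each event as a selection among $M$ alternatives. In the model of *Preference-Driven Spatial-Temporal Counting Process Models*, cited below as [PD], each of $H$ latent classes forms a consideration set through a gate and then chooses within it according to a utility vector. Theorem 1 of [PD] bounds the Rademacher complexity of this model on $N$ events by

$$
\frac{\sqrt{2\kappa}\,L\,(\nu^2C_W+\sqrt M\,C_U)}{\sqrt N}.
$$

Here $\nu$ bounds the embeddings, $C_W$ and $C_U$ bound the parameters in mean square, $L$ is the Lipschitz constant of the choice map, and $\kappa$ is the largest size of a consideration set.

The argument in [PD] reduces the mixture to one class, restricts to the active coordinates, applies vector contraction, and estimates two multiply indexed Rademacher sums. However, the norm constraints hold only on average over the classes, and the active coordinates move with the parameters. The first two steps do not account for these facts.

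A penalty removes the need for both steps. Once a multiple of its squared norm is subtracted from each class, the mixture is bounded by its best class. A Gaussian comparison then removes the whole vector-valued choice map at once, leaving a quadratic to maximize.

This paper makes three contributions. First, we prove the theorem using only Jensen's inequality, Gaussian integration by parts and completion of the square. Second, the same proof lowers the constant $\sqrt2$ to $\sqrt{\pi/2}$ and saves a further factor $\sqrt M$ in the utility term. Finally, we show that a small $\kappa$ cannot in general be used in the formula when the class is restricted to sparse gates.

## 2 RELATED WORK

**Generalization of Choice Models** Aouad & Désir (2022) bound the generalization error of neural random utility models. The closest work to ours is [PD, Appendix B.2], from which we keep the observation that the scores are linear in $W_AW_B^\top$, and the use of second moments at the end. Yang et al. (2026) also announce generalization guarantees for this framework. We have seen only their abstract, so our comparisons are with [PD]. *We use the parameter class and complexity measure of [PD] unchanged.*

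**Contraction and Gaussian Comparison** Maurer (2016) proves vector contraction by induction over the sample, and obtains the constant $\sqrt2$ from the sharp Khintchine inequality of Szarek (1976). An older route passes from signs to Gaussians (Ledoux & Talagrand, 1991) and compares Gaussian processes, as in Bartlett & Mendelson (2002, Theorem 14) and Lei et al. (2015). The comparison we need is due to Sudakov (1971) and Fernique (1975). Vitale (2000) extended it to non-centered processes, and Chatterjee (2005) gave a short proof by interpolation. *Our Lemma 1 is this known comparison, and we prove it in full by Chatterjee's method.*

**Penalized Complexities** Trading a constraint for a penalty and optimizing the multiplier is a standard duality argument. Meir & Zhang (2003) use it for mixtures, and Kakade et al. (2008) for linear prediction. Quadratic offsets also appear in Liang et al. (2015). *Our simplification is to introduce the penalty before the comparison, which lets one computation handle both the mixture and its averaged constraints.*

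## 3 BACKGROUND

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $\langle\cdot,\cdot\rangle$ is the associated inner product. We write $c_0=\sqrt{\pi/2}<\sqrt2$.

### 3.1 THE GATED CHOICE MODEL

For $\alpha>1$, the $\alpha$-entmax gate (Peters et al., 2019) is

$$
g(z)=[(\alpha-1)z-\tau\mathbf 1]_+^{1/(\alpha-1)},\qquad z\in\mathbb R^M,
$$

where $\tau$ makes the entries sum to one. For $\alpha=1$ it is the softmax. The support of $g(z)$ is the *consideration set*. The choice map $f=(f_m)_{m\in[M]}$ is

$$
f_m(z,u)=\frac{g_m(z)e^{u_m}}{\sum_{m'}g_{m'}(z)e^{u_{m'}}}.
$$

Event $i\in[N]$ has fixed embeddings $A^i,B^i\in\mathbb R^{M\times M_0}$. A parameter $w$ assigns to each class $h\in[H]$ a probability $\pi^h$, matrices $W_A^h,W_B^h\in\mathbb R^{M_0\times d}$ and a utility vector $U^h\in\mathbb R^M$. Put

$$
W^h=W_A^h(W_B^h)^\top,\qquad b^i=(B^i)^\top\mathbf 1.
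$$

The score vector $A^iW_A^h(B^iW_B^h)^\top\mathbf 1$ is then $A^iW^hb^i$.

### 3.2 THE PARAMETER CLASS AND ITS COMPLEXITY

The class $\mathcal W$ consists of all $w$ with

$$
\sum_h\pi^h\|W^h\|^2\le C_W^2,\qquad \sum_h\pi^h\|U^h\|^2\le C_U^2. \tag{1}
$$

For nonempty $\mathcal V\subseteq\mathcal W$ and independent uniform $\epsilon_i\in\{\pm1\}^M$, define

$$
\mathfrak R(\mathcal V)=\frac1N\,\mathbb E\sup_{w\in\mathcal V}\sum_h\pi^h\sum_i\big\langle\epsilon_i,f(A^iW^hb^i,U^h)\big\rangle.
$$

Let $D(\mathcal V)$ be the set of all arguments $(A^iW^hb^i,U^h)$ that occur here, and let $\kappa(\mathcal V)$ be the largest size of their consideration sets. We call $L$ a *Lipschitz constant on* $\mathcal V$ if

$$
\|f(z,u)-f(z',u')\|\le L\,\|(z,u)-(z',u')\|\quad\text{for all }(z,u),(z',u')\in D(\mathcal V). \tag{2}
$$

A Lipschitz constant of $f$ on any larger domain qualifies. Appendix A.2 discusses finiteness and other conventions for $L$.

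## 4 OUR APPROACH: PENALIZE, THEN COMPARE

Under (1), a class of small weight may have very large parameters. A mixture therefore cannot simply be replaced by one class satisfying the same constraints. Instead, for $\theta=(W,U)$ and $\lambda,\mu>0$, set

$$
r_\theta=\lambda\|W\|^2+\mu\|U\|^2.
$$

Write $\theta^h=(W^h,U^h)$. By (1), $\sum_h\pi^hr_{\theta^h}\le\lambda C_W^2+\mu C_U^2$. Since an average is at most a maximum, every real function $X$ satisfies

$$
\sum_h\pi^hX(\theta^h)\le\lambda C_W^2+\mu C_U^2+\max_h\big[X(\theta^h)-r_{\theta^h}\big]. \tag{3}
$$

The weights have disappeared. We apply (3) with $X$ equal to the Rademacher sum of one class. Gaussian comparison replaces this sum by a linear function of $\theta$ and keeps the penalty, so the maximum can be computed explicitly.

## 5 GENERALIZATION BOUND ANALYSIS

Part (b) of the following result is Theorem 1 of [PD].

**Theorem 1.** *Assume $\|A^i\|,\|B^i\|\le\nu$ for all $i$, and put $\beta=\max_i\|b^i\|$, so that $\beta\le\sqrt M\nu$.*

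*(a) If $L$ is a Lipschitz constant on a nonempty $\mathcal V\subseteq\mathcal W$, then*

$$
\mathfrak R(\mathcal V)\le\frac{c_0L\,(\nu\beta\,C_W+\sqrt M\,C_U)}{\sqrt N}. \tag{4}
$$

*(b) If $L$ is a Lipschitz constant on $\mathcal W$ and $\kappa=\kappa(\mathcal W)$, then*

$$
\mathfrak R(\mathcal W)\le\frac{c_0\sqrt\kappa\,L\,(\nu^2C_W+C_U)}{\sqrt N}\le\frac{\sqrt{2\kappa}\,L\,(\nu^2C_W+\sqrt M\,C_U)}{\sqrt N}. \tag{5}
$$

The proof is in Appendix A.1. Part (b) follows from part (a) because $\mathcal W$ contains the zero matrices, whose gate is uniform, so that $\kappa(\mathcal W)=M$.

Part (a) also gives the formula of [PD] on every subclass with $\beta\le\sqrt{\kappa(\mathcal V)}\,\nu$. The calculation in [PD] treats $\|(B^i)^\top\mathbf 1\|$ as at most $\nu$, which does not follow from $\|B^i\|\le\nu$. If that normalization is added as an assumption, (4) gives the formula on every subclass, however sparse, with $c_0$ in place of $\sqrt{2\kappa}$.

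## 6 AN EXAMPLE WITH SPARSE GATES

One might hope to use a small $\kappa$ in (5) by keeping only parameters with small consideration sets. Without a further assumption, that statement is false.

**Setup** Take $\alpha=2$, $H=M_0=d=1$ and $M\ge2$, with

$$
A^i=\frac{e_1-e_2}{\sqrt2},\qquad B^i=\frac{\mathbf 1}{\sqrt M},\qquad C_W=\sqrt{2/M},\qquad C_U=0.
$$

Then $\nu=1$ and $\beta=\sqrt M$. The map $f(\cdot,0)$ is Euclidean projection onto the simplex, so $L=1$ satisfies (2) on all of $\mathcal W$. Let $\mathcal V$ consist of the parameters whose consideration set is a singleton.

**Findings** The values $W=\pm\sqrt{2/M}$ give the scores $\pm(e_1-e_2)$ and the outputs $e_1$ and $e_2$. Both therefore occur in $\mathcal V$. Let $S=\sum_i(\epsilon_{i1}-\epsilon_{i2})$, so that $\mathbb ES^2=2N$ and $\mathbb ES^4\le3(2N)^2$. By Hölder's inequality,

$$
\mathfrak R(\mathcal V)\ge\frac1N\,\mathbb E\max_{m\in\{1,2\}}\sum_i\epsilon_{im}=\frac{\mathbb E|S|}{2N}\ge\frac{(\mathbb ES^2)^{3/2}}{2N(\mathbb ES^4)^{1/2}}\ge\frac1{\sqrt{6N}}.
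$$

With $\kappa=1$, the last expression in (5) is $2/\sqrt{MN}$, which is smaller as soon as $M>24$. In contrast, (4) gives $\sqrt{\pi/N}$. The first term of (4) is thus sharp up to an absolute constant on this family.

## 7 CONCLUSION

The Rademacher bound of [PD] follows from a penalty, one comparison and a completed square. The penalty explains why the number of latent classes does not matter, and the comparison needs only Lipschitz continuity of the choice map. In the resulting bound (4), the embedding term is governed by the aggregated embeddings $(B^i)^\top\mathbf 1$, and the size of the consideration sets does not appear.

## REFERENCES

[PD] *Preference-Driven Spatial-Temporal Counting Process Models.* Manuscript.

A. Aouad and A. Désir. Representing random utility choice models with neural networks. Preprint, 2022; *Management Science*, doi:10.1287/mnsc.2023.02189.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

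S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Mathematics*, 480, 1975.

S. M. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. *NeurIPS*, 2008.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

Y. Lei, Ü. Dogan, A. Binder and M. Kloft. Multi-class SVMs: From tighter data-dependent generalization bounds to novel algorithms. arXiv:1506.04359, 2015.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134, 2015.

A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

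B. Peters, V. Niculae and A. F. T. Martins. Sparse sequence-to-sequence models. *ACL*, 2019.

V. N. Sudakov. Gaussian random processes and measures of solid angles in Hilbert space. *Soviet Math. Dokl.*, 12, 1971.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58, 1976.

R. A. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 128, 2000.

C. Yang, Y. Kuang and S. Li. From counts to preferences: Preference-driven models for spatio-temporal event data. *AISTATS*, PMLR 300:4501–4509, 2026.

## APPENDIX OVERVIEW

Appendix A.1 proves Theorem 1. Appendix A.2 comments on the Lipschitz hypothesis and is not used in the proof.

## A THEORETICAL DETAILS

### A.1 PROOF OF THEOREM 1

**Lemma 1.** *For $t$ in a finite nonempty set $T$, let $x_t\in\mathbb R^n$, $y_t\in\mathbb R^k$ and $r_t\in\mathbb R$. Suppose $\|x_s-x_t\|\le\|y_s-y_t\|$ for all $s,t$. If $\epsilon$ is uniform on $\{\pm1\}^n$ and $\zeta$ is standard Gaussian in $\mathbb R^k$, then*

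$$
\mathbb E\max_t\big[\langle\epsilon,x_t\rangle-r_t\big]\le\mathbb E\max_t\big[c_0\langle\zeta,y_t\rangle-r_t\big].
$$

*Proof.* Let $\gamma\in\mathbb R^n$ be standard Gaussian and independent of $\zeta$. For $0\le\phi\le\pi/2$, put

$$
Z_t(\phi)=c_0\cos\phi\,\langle\gamma,x_t\rangle+c_0\sin\phi\,\langle\zeta,y_t\rangle-r_t.
$$

Realize $\epsilon$ as the sign vector of $\gamma$. Then $\mathbb E[c_0\gamma\mid\epsilon]=\epsilon$, so by Jensen's inequality the left side is at most $\mathbb E\max_tZ_t(0)$. The right side is $\mathbb E\max_tZ_t(\pi/2)$.

For $a>0$, let $F(Z)=a^{-1}\log\sum_te^{aZ_t}$. The derivatives $p_t=\partial_tF$ form a probability vector, and $\partial_s\partial_tF=a(p_t\delta_{st}-p_sp_t)$. All of these are bounded, so we may differentiate under the expectation and apply Gaussian integration by parts, $\mathbb E[\gamma_j\psi(\gamma)]=\mathbb E[\partial_j\psi(\gamma)]$, in both $\gamma$ and $\zeta$:

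$$
\begin{aligned}
\frac{d}{d\phi}\mathbb EF(Z(\phi))
&=ac_0^2\sin\phi\cos\phi\;\mathbb E\sum_{s,t}(p_t\delta_{st}-p_sp_t)\big(\langle y_s,y_t\rangle-\langle x_s,x_t\rangle\big)\\
&=\tfrac12ac_0^2\sin\phi\cos\phi\;\mathbb E\sum_{s,t}p_sp_t\big(\|y_s-y_t\|^2-\|x_s-x_t\|^2\big)\ \ge\ 0.
\end{aligned}
$$

Hence $\mathbb EF(Z(0))\le\mathbb EF(Z(\pi/2))$. Since $0\le F(Z)-\max_tZ_t\le a^{-1}\log|T|$, letting $a\to\infty$ finishes the proof. $\square$

*Proof of Theorem 1.* (a) There are finitely many sign patterns. By keeping one near-maximizer for each, it suffices to treat finite $\mathcal V$. Let $T$ be the finite set of pairs $\theta=(W,U)$ that occur as a class of some $w\in\mathcal V$. Define

$$
x_\theta=\big(f(A^iWb^i,U)\big)_{i\in[N]},\qquad y_\theta=L\,\big(A^iWb^i,U\big)_{i\in[N]}.
$$

By (2), these satisfy the hypothesis of Lemma 1. Write $\zeta=(\xi_i,\eta_i)_{i\in[N]}$ with $\xi_i,\eta_i\in\mathbb R^M$. Then $c_0\langle\zeta,y_\theta\rangle=\langle G,W\rangle+\langle v,U\rangle$, where

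$$
G=c_0L\sum_i(A^i)^\top\xi_i(b^i)^\top,\qquad v=c_0L\sum_i\eta_i.
$$

In each sum the terms are independent and centered, so

$$
\mathbb E\|G\|^2=c_0^2L^2\sum_i\|A^i\|^2\|b^i\|^2\le c_0^2L^2N\nu^2\beta^2,\qquad\mathbb E\|v\|^2=c_0^2L^2NM.
$$

Apply (3) with $X(\theta)=\langle\epsilon,x_\theta\rangle$, then Lemma 1, and then complete the square:

$$
\begin{aligned}
N\mathfrak R(\mathcal V)-\lambda C_W^2-\mu C_U^2
&\le\mathbb E\max_{\theta\in T}\big[\langle\epsilon,x_\theta\rangle-r_\theta\big]\\
&\le\mathbb E\max_{\theta\in T}\big[\langle G,W\rangle-\lambda\|W\|^2+\langle v,U\rangle-\mu\|U\|^2\big]\\
&\le\frac{\mathbb E\|G\|^2}{4\lambda}+\frac{\mathbb E\|v\|^2}{4\mu}.
\end{aligned}
$$

Optimizing over $\lambda,\mu>0$ gives $N\mathfrak R(\mathcal V)\le C_W(\mathbb E\|G\|^2)^{1/2}+C_U(\mathbb E\|v\|^2)^{1/2}$, which proves (4).

(b) The class $\mathcal W$ contains a parameter with every $W^h=0$, and $g(0)=\mathbf 1/M$. Hence $\kappa=M$ and $\beta\le\sqrt\kappa\,\nu$. Substituting in (4) and using $c_0<\sqrt2$ gives (5). $\square$

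### A.2 DETAILS OF THE LIPSCHITZ CONSTANT

Assume $M\ge2$, since the complexity is zero for $M=1$. We use two standard facts. Softmax is $\frac12$-Lipschitz, because its Jacobian is symmetric with absolute row sums $2p_m(1-p_m)\le\frac12$. For $1\le\alpha\le2$, the gate $g$ is 1-Lipschitz, because $g(z)$ maximizes $\langle p,z\rangle$ plus the Tsallis entropy over the simplex, and this entropy has Hessian $-\operatorname{diag}(p_m^{\alpha-2})\preceq-I$.

**Finiteness** For $\alpha>1$, even $f_1$ has no finite Lipschitz constant on all of $\mathbb R^{2M}$. To see this, take

$$
z(t)=\frac{(t^{\alpha-1},(1-t)^{\alpha-1},0,\dots,0)}{\alpha-1},\qquad u(t)=\log(1/t)\,e_1.
$$

The gate at $z(t)$ is $(t,1-t,0,\dots,0)$. Thus $f_1(z(t),u(t))=1/(2-t)$ and $f_1(z(0),u(t))=0$, although $z(t)\to z(0)$ as $t\downarrow0$.

This is why we require (2) only on the arguments that occur, and why we allow subclasses. For $1\le\alpha\le2$, a finite $L$ exists on the subclass where all $\|U^h\|\le R$. Indeed, $g$ is Lipschitz, and the reweighting of $g$ by $e^u$ is smooth near the compact convex product of the simplex and the ball of radius $R$. This subclass contains the zero parameter, so it satisfies (5) too.

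**The value $1/l$** Lemma 2 of [PD] proposes $L=1/l$, where $l$ is the least positive gate value. For $1\le\alpha\le2$, this value satisfies (2) on $\mathcal W$ whenever all positive gate values on $D(\mathcal W)$ are at least $l>0$. Scaling $W^h$ continuously to zero shows that no gate value can vanish in that case. Then $f=\operatorname{softmax}(\log g+u)$ satisfies (2) with constant $\frac12\sqrt{l^{-2}+1}\le1/l$.

**Coordinatewise constants** Theorem 1 also holds if $L$ is instead a common Lipschitz constant of the coordinates $f_m$ on all of $\mathbb R^{2M}$. By the example above, a finite such $L$ forces $\alpha=1$, so $f(z,u)=\operatorname{softmax}(z+u)$. As the output approaches $(\frac12,\frac12,0,\dots,0)$, we have $\|\nabla f_1\|\to\frac12$. Hence $L\ge\frac12$, and Lemma 1 applies with $y_\theta=L(A^iWb^i+U)_{i\in[N]}$. The proof in A.1 then goes through with $\eta_i=\xi_i$, since it never uses independence of $G$ and $v$.
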